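# Local Strategy-proofness and the Borda Count on Almost Unrestricted Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panda, Pramanik and Saxena show that a minimally rich domain that is not *connected with distinct neighbours* admits a unanimous, locally strategy-proof and non-dictatorial social choice function (scf). We determine how close such an scf can come to the Borda count when the domain excludes few preferences. Suppose there are $m$ alternatives and at least two voters, and that a voter can misreport by at most $k$ adjacent swaps. Require that the average rank of the outcome always be within $\ell$ of that of the Borda winner, where $\ell$ is an integer with $1\le \ell\le m/40$. We show that the least share of preferences that must be excluded is, up to absolute constants, $\min\{1,\,k\ln m/\ell\}$. The lower bound holds even for random scfs and without unanimity. When $\ell\ge 10k\ln m$, it is matched by a deterministic and unanimous scf on a domain where unanimity and full strategy-proofness force dictatorship. In contrast, on a connected domain that excludes less than one seventh of all preferences, no deterministic, unanimous and locally strategy-proof scf has a better worst case than a dictatorship.

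## 1. Introduction

With three or more alternatives and unrestricted preferences, every unanimous and strategy-proof social choice function (scf) is a dictatorship (Gibbard (1973), Satterthwaite (1975)). A designer can respond by restricting the preference domain or by weakening the incentive requirement. One natural weakening is *local strategy-proofness*, which only rules out gains from swapping two consecutively ranked alternatives. On the unrestricted domain this achieves nothing, because local strategy-proofness is equivalent to strategy-proofness there (Carroll (2012), Sato (2013)).

Panda, Pramanik and Saxena (2025), henceforth PPS, ask when the two responses together avoid dictatorship. By their Theorem 1, this happens on every minimally rich domain that violates a condition called *connected with distinct neighbours*. The condition is easy to violate, since deleting the preferences adjacent to a given one already disconnects the domain. However, the scfs constructed in their proof ignore all but two voters. PPS also exhibit a domain on which every scf is locally strategy-proof, because no two of its preferences are adjacent. Any domain of that kind excludes at least half of all preferences.

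This paper asks how far the conclusion "non-dictatorial" can be improved when the domain must retain nearly all preferences. We take the Borda count as the benchmark. The *loss* of an scf is the largest amount by which the average rank of its outcome exceeds that of a Borda winner. There are $m$ alternatives, and voters can misreport by up to $k$ adjacent swaps. The case $k=1$ is the model of PPS. We prove three results.

1. **A lower bound.** Let $1\le\ell\le m/40$. If some scf is immune to these misreports and has loss at most $\ell$, then the domain excludes a share of at least $10^{-4}\min\{1,k\ln m/\ell\}$ of all preferences. This holds for any $n\geq 2$ voters, for random scfs, and without unanimity (Theorem 1).

2. **A matching construction.** Let $10k\ln m\le\ell\le m$. Excluding a share of at most $5k\ln m/\ell$ suffices for a deterministic and unanimous scf with these properties. On the same domain, every unanimous and strategy-proof scf is dictatorial (Theorem 2).

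3. **Connected domains.** Suppose a connected domain excludes less than one seventh of all preferences. Then every deterministic, unanimous and locally strategy-proof scf has loss at least that of a dictatorship (Theorem 3).

For example, take $k=1$ and $\ell=\lceil\ln^2m\rceil$, and let $m$ grow. There are domains containing a share $1-o(1)$ of all preferences on which strategy-proofness and unanimity force dictatorship, while local strategy-proofness and unanimity permit a fraction $1-o(1)$ of the maximal Borda score at every profile. A loss of $O(\ln m)$, on the other hand, requires excluding a constant share.

Informally, the construction cuts the set of preferences into cells separated by thin bands of excluded preferences. A cell determines the rank of every alternative up to $\ell/2$, and no small misreport leads from one cell to another. The designer therefore learns every preference approximately. The lower bound shows that any scf with small loss needs a similar separation. Its main difficulty is that one excluded preference can border many cells, so the boundaries of the cells cannot simply be added up. We resolve this with an inequality for vertex separators of the hypercube (Lemma 1).

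Apart from PPS, the closest earlier work is Procaccia (2010). He shows that on the unrestricted domain, no strategy-proof random scf guarantees more than a fraction $1/2+O(m^{-1/2})$ of the maximal Borda score. Our results measure the domain restriction needed to bring this fraction close to one under local incentives.

Section 2 sets out the model. Section 3 states the lower bound and the construction, and Section 4 treats connected domains. Section 5 discusses related results and the origin of the methods, and Section 6 concludes. The proofs are in the Appendix.

## 2. The Framework

Let $A$ be a set of $m\ge3$ alternatives and $N=\{1,\dots,n\}$ a set of $n\ge2$ voters. Let $\mathbb P$ be the set of linear orders over $A$, which we call preferences. For $R\in\mathbb P$, we write $r(R,a)$ for the rank of $a$, with rank $1$ the best, and $r_1(R)$ for the top alternative.

Two preferences are *adjacent* if they differ by a swap of two consecutively ranked alternatives. The *Kendall distance* $d(R,R')$ is the least number of such swaps leading from $R$ to $R'$. It equals the number of pairs of alternatives on which $R$ and $R'$ disagree.

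A *domain* is a non-empty set $\mathbb D\subseteq\mathbb P$. Its *excluded share* is
$$\delta(\mathbb D)=1-|\mathbb D|/m!.$$
A domain is *minimally rich* if every alternative is the top of one of its members. It is *connected* if any two members are joined by a sequence of members in which consecutive terms are adjacent.

**Definition 1.** An *scf* is a map $f:\mathbb D^n\to A$. It is *unanimous* if $f(P)=a$ whenever all voters rank $a$ first. It is a *dictatorship* if, for some voter $i$, $f(P)=r_1(P_i)$ at every profile $P$. A *random scf* assigns a lottery over $A$ to each profile. We regard scfs as special random scfs.

**Definition 2.** Let $k$ be a positive integer. A random scf $f$ is *$k$-locally strategy-proof* if the following holds for every $P\in\mathbb D^n$, every voter $i$, every $P_i'\in\mathbb D$ with $d(P_i,P_i')\le k$, and every $j$: the set of the $j$ best alternatives of $P_i$ is at least as likely under $f(P)$ as under $f(P_i',P_{-i})$.

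For an scf, this says that no such misreport yields a strictly better alternative. The case $k=1$ is *local strategy-proofness*, and the case $k=\binom m2$ is *strategy-proofness*. A domain is *dictatorial* if every unanimous and strategy-proof scf on it is a dictatorship.

Let $\bar r(P,a)=\frac1n\sum_{i\in N}r(P_i,a)$. A *Borda winner* at $P$ is an alternative that minimizes $\bar r(P,\cdot)$.

**Definition 3.** The *loss* of a random scf $f$ is
$$L(f)=\max_{P\in\mathbb D^n}\Big(\mathbb E_{a\sim f(P)}\,\bar r(P,a)-\min_{b\in A}\bar r(P,b)\Big).$$

The Borda score of $a$ is $n(m-\bar r(P,a))$, and the maximal score is at least $n(m-1)/2$. A loss of at most $\ell$ therefore guarantees a fraction $1-2\ell/(m-1)$ of the maximal score.

**Example 1.** On $\mathbb P$, a dictatorship has loss
$$\frac{(n-1)(m-1)-1}{n}\ \ge\ \frac{m-2}{2}.$$
The worst case occurs when all other voters rank the dictator's top last and her second alternative first.

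**Example 2.** Let $\mathbb D$ consist of the preferences at even distance from a fixed one. No two of them are adjacent. As in Example 1 of PPS, every scf on $\mathbb D$ is locally strategy-proof, so a loss of zero is possible with $\delta(\mathbb D)=1/2$. No domain without adjacent preferences is larger, because swapping the top two alternatives divides $\mathbb P$ into adjacent pairs.

## 3. Results

Throughout, $k$ and $\ell$ are positive integers.

### 3.1 A Lower Bound

**Theorem 1.** *Let $n\ge2$ and $1\le\ell\le m/40$. If a random scf on $\mathbb D^n$ is $k$-locally strategy-proof and has loss at most $\ell$, then*
$$\delta(\mathbb D)\ \ge\ 10^{-4}\min\Big\{1,\frac{k\ln m}{\ell}\Big\}.$$

The proof starts from profiles at which all alternatives have almost the same average rank. At such a profile, either the upper or the lower half of a voter's preference receives probability at most $1/2$. Local misreports inside that half cannot change this probability. Hence no chain of them can lift an alternative by more than $9\ell$ ranks, or that alternative would become a much better choice than the lottery selected. We then show that blocking all these chains, for all alternatives at once, requires the stated excluded share. The factor $\ln m$ is the cost of blocking many alternatives rather than one.

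Some upper limit on $\ell$ proportional to $m$ is unavoidable. The uniform lottery is strategy-proof on $\mathbb P$ and has loss $(m-1)/2$.

### 3.2 A Matching Construction

**Theorem 2.** *Let $10k\ln m\le\ell\le m$. There is a minimally rich and dictatorial domain $\mathbb D$ with*
$$\delta(\mathbb D)\le\frac{5k\ln m}{\ell}$$
*such that, for every $n\ge2$, some unanimous and $k$-locally strategy-proof scf on $\mathbb D^n$ has loss at most $\ell$.*

Each preference $R$ in the domain is assigned a *centre* $c(R)\in\mathbb P$. The ranks of an alternative in $R$ and in $c(R)$ differ by at most $\ell/2$, and members of the domain within distance $k$ have the same centre. If some alternatives are near the top of every voter's centre, voter 1 chooses among them. Otherwise the scf selects a Borda winner of the centres.

Let $\delta^*(m,n,k,\ell)$ be the least excluded share of a domain that admits a unanimous and $k$-locally strategy-proof scf for $n$ voters with loss at most $\ell$. A domain with a single preference admits one, so $\delta^*\le1$. Together with the two theorems, this gives the following.

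**Remark 1.** For all $n\ge2$, $k\ge1$ and $1\le\ell\le m/40$,
$$10^{-4}\min\Big\{1,\frac{k\ln m}{\ell}\Big\}\ \le\ \delta^*(m,n,k,\ell)\ \le\ 10\min\Big\{1,\frac{k\ln m}{\ell}\Big\}.$$
The same bounds hold if lotteries are allowed or unanimity is dropped. In this range, the excluded share can tend to zero if and only if $\ell/(k\ln m)$ tends to infinity.

## 4. Strengthening the Lower Bound on Connected Domains

The condition of PPS has two parts. The first is connectedness. The second, *distinct neighbours*, concerns the maximal connected sets of preferences in the domain that share a top. Each such set must be adjacent to two members of the domain that lie outside it and have different tops from each other.

Violating either part permits a non-dictatorial scf. We now show that, on large domains, violating only the second part does not reduce the loss at all.

**Theorem 3.** *Let $\mathbb D$ be connected with $\delta=\delta(\mathbb D)<1/6$, and let $f:\mathbb D^n\to A$ be unanimous and locally strategy-proof. Then there are a voter $i$ and a set $\mathbb H\subseteq\mathbb D$ with $|\mathbb H|\ge(1-6\delta)m!$ such that $f(P)=r_1(P_i)$ whenever $P_i\in\mathbb H$. If $\delta<1/7$, then*
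$$L(f)\ge\frac{(n-1)(m-1)-1}{n}.$$

The proof uses sets of six preferences that differ only in the order of their top three alternatives. Each such set contained in $\mathbb D$ has a dictator, and connectedness extends her power to arbitrary reports of the other voters.

**Remark 2.** The domain in Theorem 2 is necessarily disconnected whenever its excluded share is below $1/7$ and $\ell<(m-2)/2$.

## 5. Discussion

### 5.1 Existing results on local strategy-proofness

Carroll (2012), Sato (2013) and Kumar et al. (2021a) study when local strategy-proofness implies strategy-proofness. Kumar et al. (2021b) and Hong and Kim (2023) do so for unanimous scfs, and the former show that connectedness is necessary for the implication. Hong and Kim (2023) and PPS give conditions for dictatorship under local incentives.

These results identify the domains on which an implication holds or fails. Theorems 1 and 2 quantify what a failure can be worth. In particular, PPS observe that some dictatorial domains admit non-dictatorial, unanimous and locally strategy-proof scfs. Theorem 2 shows that such a domain can contain almost all preferences while the scf is nearly optimal for the Borda count.

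Nothing comparable is possible under full strategy-proofness. With $k=\binom m2$, Theorem 1 requires a constant excluded share throughout its range, even for lotteries. Birrell and Pass (2011) approximate voting rules by a different relaxation, which bounds the gain from a misreport rather than its size.

Our scf is not anonymous, since voter 1 has a special role. This is forced by unanimity. When $\delta(\mathbb D)<1/6$, the domain contains one of the six-element sets described in Section 4, and on it every unanimous and locally strategy-proof scf has a dictator (Claim 3 in the Appendix). If unanimity is dropped, always selecting a Borda winner of the centres, with a fixed tie-breaking order, gives an anonymous scf with the same guarantees on incentives and loss.

### 5.2 Origin of the methods

The domain in Theorem 2 is obtained by covering a space with random shifts of a well-chosen shape. This technique is taken from work on the torus by Kindler et al. (2008) and Alon and Klartag (2009). Our shape comes from the distribution of Mallows (1957). The displacement estimate we need for it is known (see Bhatnagar and Peled (2015)), and we include its short proof.

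Lemma 1 uses the signed adjacency matrix of Huang (2019), in a weighted form of the kind studied by Karasev (2019) and Mathews (2019). The additional step is to compare generic weights with weights chosen separately for each component. Collares et al. (2024) study edge boundaries in the adjacency graph on $\mathbb P$. Our problem differs in that vertices are deleted and a deleted vertex may be shared by many components.

## 6. Conclusion

For $1\le\ell\le m/40$, approximating the Borda count within $\ell$ ranks, against misreports of at most $k$ swaps, requires excluding a share of order $\min\{1,k\ln m/\ell\}$ of all preferences, and this order suffices. The non-dictatorial scfs of PPS can thus be improved to nearly optimal ones on suitable almost unrestricted domains. On almost unrestricted connected domains, no improvement over dictatorship in worst-case loss is possible for unanimous deterministic scfs.

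The bounds are informative for large $m$, and we have not optimized the constants. The domain in Theorem 2 comes from a probabilistic argument, and the scf need not be Pareto efficient. It would be interesting to find an explicit domain, and to determine the excluded share needed when unanimity is strengthened to Pareto efficiency.

## Appendix

### 1. The Proof of Theorem 1

#### 1.1 A lemma on the hypercube

For $x\in\{0,1\}^p$, let $x^i$ be $x$ with its $i$th coordinate changed. The hypercube has an edge *in direction $i$* between $x$ and $x^i$.

**Lemma 1.** *Let $p\ge 1$ and $Z\subseteq\{0,1\}^p$. For each connected component $K$ of the graph left after deleting $Z$, let $b_i(K)=|\{x\in K:x^i\in Z\}|$. Then*
$$\sum_K\max_{i}b_i(K)\le|Z|.$$

*Proof.* The case $p=1$ is immediate, so let $p\ge2$. On real functions $v$ on $\{0,1\}^p$, define
$$(U_iv)(x)=(-1)^{x_1+\dots+x_{i-1}}\,v(x^i).$$
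The operators $U_i$ are symmetric and have trace zero. They satisfy $U_i^2=\mathrm{Id}$ and $U_iU_j=-U_jU_i$ for $i\ne j$. Hence, for a unit vector $\lambda\in\mathbb R^p$, the operator $U_\lambda=\sum_i\lambda_iU_i$ is symmetric, has trace zero and squares to the identity. It therefore preserves Euclidean norms, and its fixed vectors form a space of dimension $2^{p-1}$.

For a set $S$ of vertices, let $V_\lambda(S)$ be the space of fixed vectors of $U_\lambda$ that vanish outside $S$. Vanishing on $Z$ imposes $|Z|$ linear conditions, so $\dim V_\lambda(Z^c)\ge2^{p-1}-|Z|$.

Take $v\in V_\lambda(Z^c)$ and a component $K$. Let $v_K$ equal $v$ on $K$ and zero elsewhere. Every neighbour of a point of $K$ lies in $K\cup Z$, so on $K$ we have $U_\lambda v_K=U_\lambda v=v$. Since $U_\lambda v_K$ and $v_K$ have the same norm, $U_\lambda v_K$ must vanish outside $K$. Thus $v_K\in V_\lambda(K)$. As $v=\sum_Kv_K$, we obtain
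$$\sum_K\dim V_\lambda(K)\ge2^{p-1}-|Z|\qquad\text{for every unit vector }\lambda. \tag{1}$$

Next we find one $\lambda$ that minimizes all the terms in (1) simultaneously. The dimension of $V_\lambda(K)$ is $|K|$ minus the rank of the columns of $U_\lambda-\mathrm{Id}$ indexed by $K$. Choose a unit vector at which this rank is largest, and a non-zero minor of that order. The minor is a polynomial in $\lambda$ that does not vanish identically on the unit sphere. For $p\ge2$ the sphere is a connected real-analytic manifold, so the minor vanishes only on a subset of measure zero. There are finitely many components. Hence some unit vector $\lambda^*$ minimizes $\dim V_\lambda(K)$ for every $K$.

Finally, let $e_i$ be the $i$th coordinate vector. The space $V_{e_i}(K)$ has one dimension for each edge in direction $i$ with both ends in $K$. There are $(|K|-b_i(K))/2$ such edges. By the choice of $\lambda^*$,
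$$\dim V_{\lambda^*}(K)\le\tfrac12\big(|K|-\max_ib_i(K)\big).$$
Substituting this in (1) and using $\sum_K|K|=2^p-|Z|$ proves the lemma. ∎

#### 1.2 Pinned preferences

Fix a domain $\mathbb D$, and let $\mathbb X=\mathbb P\setminus\mathbb D$. Fix a set of consecutive ranks $I=\{j_0+1,\dots,j_0+M\}$ and positive integers $h,t$ with $h+t<M$.

Let $\Gamma_I$ be the graph on $\mathbb P$ in which two preferences are joined if they differ by exchanging the alternatives at ranks $j$ and $j+h$, where both ranks lie in $I$. Joined preferences are at Kendall distance $2h-1$. A *cell* is a connected component of the subgraph of $\Gamma_I$ induced by $\mathbb D$. We call $R\in\mathbb D$ *pinned in $I$* if
$$r(R',a)\ge r(R,a)-t\quad\text{for every $a\in A$ and every $R'$ in the cell of $R$.}$$

**Proposition 1.** *The number $\nu$ of preferences pinned in $I$ satisfies*
$$\nu\,\log_2\frac{1+M-t-h}{2}\ \le\ 32\Big(\frac th+\lceil\log_2M\rceil\Big)|\mathbb X|.$$

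*Proof.* For a cell $C$, let $A_C$ be the set of alternatives whose rank lies in $\{j_0+h+1,\dots,j_0+M\}$ at every member of $C$. Call $(R,a)$ *admissible* if $R$ lies in a cell $C$ and $a\in A_C$. For such a pair, define the *slack*
$$s(R,a)=\frac1h\Big(r(R,a)-\min_{R'\in C}r(R',a)\Big),$$
which is a non-negative integer. Let $R^{\uparrow a}$ be obtained from $R$ by exchanging $a$ with the alternative $h$ ranks above it. It is joined to $R$ in $\Gamma_I$, so it lies in $C$ or in $\mathbb X$.

For each integer $\tau$, put
$$\phi_\tau(R,a)=\min\{1,2^{\tau-s(R,a)}\},\qquad W_\tau(R)=1+\sum_{a\in A_C}\phi_\tau(R,a),\qquad w_\tau(R,a)=\frac{\phi_\tau(R,a)}{W_\tau(R)}.$$
Then $\sum_aw_\tau(R,a)\le1$ and $W_{\tau-1}(R)\le W_\tau(R)\le2W_{\tau-1}(R)$. Let $F_\tau$ be the sum of $w_\tau(R,a)$ over the admissible pairs with $R^{\uparrow a}\in\mathbb X$. We bound $F_\tau$ from both sides.

**Claim 1.** $F_\tau\le8|\mathbb X|$.

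*Proof.* Divide the pairs of ranks $\{j,j+h\}\subseteq I$ into two families according to the parity of $\lfloor j/h\rfloor$. The pairs within a family are disjoint, so the corresponding exchanges commute, and their orbits partition $\mathbb P$ into hypercubes. Each preference lies in one hypercube from each of the two partitions. Each edge of $\Gamma_I$ is an edge of exactly one of these hypercubes.

Let $Q$ be such a hypercube, of positive dimension, and let $K$ be a component of $Q$ after deleting $\mathbb X\cap Q$. Then $K$ lies in a single cell $C$. Fix $R_K\in K$. For $R\in K$ and $a\in A_C$, the slacks $s(R,a)$ and $s(R_K,a)$ differ by at most one. Both $\phi_\tau$ and $W_\tau$ therefore change by a factor of at most two between $R$ and $R_K$, so
$$w_\tau(R,a)\le4\,w_\tau(R_K,a).$$

All edges of $Q$ that move a given alternative $a$ have the same direction. So for each $a$, at most $\max_ib_i(K)$ members $R$ of $K$ are joined by an edge of $Q$ to $R^{\uparrow a}\in\mathbb X$. The contribution of these pairs to $F_\tau$ is at most
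$$4\max_ib_i(K)\sum_{a\in A_C}w_\tau(R_K,a)\le4\max_ib_i(K).$$
By Lemma 1, the total contribution from $Q$ is at most $4|\mathbb X\cap Q|$. Summing over both partitions proves the claim. ∎

**Claim 2.** $\displaystyle F_\tau\ge\frac14\sum_{R\in\mathbb D}\log_2\frac{W_\tau(R)}{W_{\tau-1}(R)}$.

*Proof.* With both sums taken over admissible pairs,
$$F_\tau=\sum_{(R,a)}w_\tau(R,a)-\sum_{(S,a):\,S^{\uparrow a}\in\mathbb D}w_\tau(S,a). \tag{2}$$
Fix an admissible pair $(R,a)$, and write
$$\phi=\phi_\tau(R,a),\qquad W=W_\tau(R),\qquad \Delta=\phi_\tau(R,a)-\phi_{\tau-1}(R,a).$$
At most one pair $(S,a)$ in the second sum has $S^{\uparrow a}=R$. For that pair, $s(S,a)=s(R,a)+1$, so $\phi_\tau(S,a)=\phi-\Delta$. The only other alternative that moves is ranked higher in $S$ than in $R$. Its term in $W_\tau$, if it has one, is thus at least as large at $S$ as at $R$. Hence $W_\tau(S)\ge W-\Delta$, and
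$$w_\tau(S,a)\le\frac{\phi-\Delta}{W-\Delta}.$$

The right side is non-negative. Whether or not such an $S$ exists, the net contribution to (2) associated with $(R,a)$ is therefore at least
$$\frac\phi W-\frac{\phi-\Delta}{W-\Delta}=\frac{\Delta\,(W-\phi)}{W\,(W-\Delta)}\ge\frac{\Delta}{2W},$$
where we used $W\ge1+\phi\ge2\phi$. Summing over $a$ gives $\frac12\big(1-W_{\tau-1}(R)/W_\tau(R)\big)$. The claim follows because $1-x\ge\frac12\log_2(1/x)$ for $x\in[\frac12,1]$. ∎

Let $\tau_0=-\lceil\log_2M\rceil$ and $\tau_1=\lfloor t/h\rfloor$. Combining the claims and summing over $\tau=\tau_0+1,\dots,\tau_1$ gives
$$\sum_{R\in\mathbb D}\log_2\frac{W_{\tau_1}(R)}{W_{\tau_0}(R)}\le32(\tau_1-\tau_0)|\mathbb X|.$$
Every term on the left is non-negative, and $W_{\tau_0}(R)\le1+M2^{\tau_0}\le2$.

If $R$ is pinned, the alternatives at its ranks $j_0+h+t+1,\dots,j_0+M$ belong to $A_C$ and have slack at most $\tau_1$. Hence $W_{\tau_1}(R)\ge1+M-t-h$. This proves the proposition. ∎

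#### 1.3 Completing the proof

*Proof of Theorem 1.* Let $f$ be a $k$-locally strategy-proof random scf with $L(f)\le\ell$, and write $\delta=\delta(\mathbb D)$. We may assume $\delta\le1/8$. Note that $m\ge40$. Set
$$M=\lfloor m/2\rfloor,\qquad h=\min\{\lceil k/2\rceil,\ell\},\qquad t=9\ell.$$
Then $2h-1\le k$ and $h+t\le m/4<M$. Let $I_1=\{1,\dots,M\}$ and $I_2=\{M+1,\dots,2M\}$.

*Step 1: balanced profiles.* Let $R\in\mathbb P$, and name the alternatives so that $r(R,a_j)=j$. We define three further preferences:

- $R^{\rm rev}$ is the reverse of $R$.
- $R^{\rm ev}$ lists the alternatives of even index and then those of odd index, each group in decreasing order of index.
- $R^{\rm od}$ lists the alternatives of odd index and then those of even index, each group in decreasing order of index.

Direct calculation gives
$$r(R,a_j)+r(R^{\rm ev},a_j)+r(R^{\rm od},a_j)=\begin{cases}m+\lfloor m/2\rfloor+2&\text{if $j$ is even,}\\ m+\lceil m/2\rceil+1&\text{if $j$ is odd.}\end{cases}$$

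Define a profile $P(R)$ in which the first $\lfloor n/2\rfloor$ voters report $R$. If $n$ is even, the others report $R^{\rm rev}$. If $n$ is odd, one reports $R^{\rm ev}$, one reports $R^{\rm od}$, and the remaining $(n-3)/2$ report $R^{\rm rev}$. In both cases, the average ranks of any two alternatives differ by at most $1/n$.

Each of the three maps above is a bijection of $\mathbb P$. Hence $P(R)\in\mathbb D^n$ for at least $(1-4\delta)m!\ge m!/2$ preferences $R$.

*Step 2: each such $R$ is pinned in $I_1$ or in $I_2$.* Choose $I\in\{I_1,I_2\}$ such that the set $B=\{a:r(R,a)\in I\}$ has probability at most $1/2$ under $f(P(R))$. Write $I=\{j_0+1,\dots,j_0+M\}$. Suppose that some $R'$ in the cell of $R$ in $\Gamma_I$ has $r(R',a)<r(R,a)-9\ell$ for some $a$.

Move the first $\lfloor n/2\rfloor$ voters from $R$ to $R'$, one voter and one edge at a time, along a path in the cell. Call the resulting profile $P'$. At each step, the old and the new report belong to $\mathbb D$ and are within distance $k$. They have the same set of $j_0$ best alternatives and the same set of $j_0+M$ best alternatives. Applying Definition 2 in both directions shows that the probabilities of these two sets do not change. Their difference is $B$, so $B$ has probability at most $1/2$ under $f(P')$.

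Since $\lfloor n/2\rfloor\ge n/3$, the average rank of $a$ has decreased by more than $3\ell$. The average ranks of alternatives outside $B$ are unchanged. Thus every $b\notin B$ satisfies
$$\bar r(P',b)-\bar r(P',a)>3\ell-1/n\ge2\ell.$$
These alternatives have total probability at least $1/2$. So $L(f)>\ell$, a contradiction.

*Step 3: counting.* By Steps 1 and 2, at least $m!/4$ preferences are pinned in the same set $I\in\{I_1,I_2\}$. Since $m\ge40$,
$$\log_2\frac{1+M-t-h}{2}\ge\log_2\frac m8\ge\frac25\log_2m.$$
Moreover, $\lceil\log_2M\rceil\le\log_2m$ and $t/h\le\max\{18\ell/k,9\}\le18\ell/k+2\log_2m$. Proposition 1 now gives
$$\frac{\log_2m}{10}\le32\Big(\frac{18\ell}{k}+3\log_2m\Big)\delta\le672\,\max\Big\{\frac\ell k,\log_2m\Big\}\,\delta.$$
Therefore $\delta\ge\frac1{6720}\min\{1,k\log_2m/\ell\}$, which implies the theorem. ∎

### 2. The Proof of Theorem 2

#### 2.1 The domain

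Let $\gamma=k\ln m/\ell$ and $t=\lfloor\ell/2\rfloor$. The hypothesis gives $m\ge10\ln m$, and hence $m\ge36$. Call two preferences *close* if the ranks of every alternative in them differ by at most $t$.

**Lemma 2.** *There are a domain $\mathbb D$ with $\delta(\mathbb D)\le5\gamma$ and a map $c:\mathbb D\to\mathbb P$ such that:*

*(a) $R$ and $c(R)$ are close for every $R\in\mathbb D$;*

*(b) $c(R)=c(R')$ whenever $R,R'\in\mathbb D$ and $d(R,R')\le k$;*

*(c) for all distinct $a,b\in A$, some member of $\mathbb D$ ranks $a$ first and $b$ second.*

*Proof.* Let $q=m^{-4/\ell}$. Then $q^k=e^{-4\gamma}$ and $q^{t+1}\le m^{-2}$.

*Step 1: a displacement estimate.* Fix $R$, and draw $S\in\mathbb P$ with probability proportional to $q^{d(R,S)}$. For each $a$, let $Y_a$ be the number of alternatives that are above $a$ in $R$ and below $a$ in $S$.

Building $S$ by inserting the alternatives in the order of $R$ shows that $S\mapsto(Y_a)_{a\in A}$ is a bijection onto $\prod_a\{0,\dots,r(R,a)-1\}$. Also $d(R,S)=\sum_aY_a$. So the $Y_a$ are independent, and $\Pr(Y_a=y)$ is proportional to $q^y$ on its range. In particular, $\Pr(Y_a>t)\le q^{t+1}$.

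Since $r(R,a)-r(S,a)\le Y_a$, the alternative $a$ rises by more than $t$ ranks with probability at most $q^{t+1}$. Reversing both orders gives the same bound for falling. Hence
$$\Pr(R\text{ and }S\text{ are close})\ge1-2mq^{t+1}\ge1-2/m. \tag{3}$$

*Step 2: random centres.* Define
$$g_S(R)=\begin{cases}q^{d(R,S)}&\text{if $R$ and $S$ are close,}\\0&\text{otherwise,}\end{cases}\qquad\qquad G_S(R)=q^{d(R,S)-k}.$$
By the triangle inequality,
$$g_S(R')\le G_S(R)\quad\text{whenever }d(R,R')\le k. \tag{4}$$

Draw $S_1,u_1,S_2,u_2,\dots$ independently, with $S_j$ uniform on $\mathbb P$ and $u_j$ uniform on $(0,q^{-k})$. For each $R$, let $j(R)$ be the first $j$ with $u_j\le G_{S_j}(R)$. It is finite almost surely. *Keep* $R$ if $u_j\le g_{S_j}(R)$ at $j=j(R)$, and in that case set $c(R)=S_{j(R)}$.

The kept preferences satisfy (a), because $u_j>0$. If $R$ and $R'$ are kept and $d(R,R')\le k$, then (4) gives $j(R)\le j(R')$. By symmetry $j(R)=j(R')$, so (b) holds too.

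Conditioning on $j(R)$ and using (3), we find that $R$ is kept with probability
$$\frac{\sum_Sg_S(R)}{\sum_SG_S(R)}\ge q^k\Big(1-\frac2m\Big)\ge1-4\gamma-\frac2m.$$
Fix a realization in which the set $\mathbb D_0$ of kept preferences has $\delta(\mathbb D_0)\le4\gamma+2/m$.

*Step 3: securing (c).* At most $m^k$ preferences lie within distance $k$ of a given one. Since $k\ln m\le m/10$ and $m\ge36$,
$$m^{k+2}\le m^2e^{m/10}<(m-2)!.$$
For each ordered pair $(a,b)$ of distinct alternatives, $(m-2)!$ preferences rank $a$ first and $b$ second. We can therefore choose one for each pair in turn, so that any two chosen preferences are at distance greater than $k$. Let $\mathbb S$ be the set of chosen preferences.

Let $\mathbb D$ consist of $\mathbb S$ and of the members of $\mathbb D_0$ at distance greater than $k$ from every member of $\mathbb S$. Set $c(R)=R$ on $\mathbb S$, and leave $c$ unchanged elsewhere. Properties (a), (b) and (c) hold. Fewer than $(m-2)!$ preferences have been removed from $\mathbb D_0$, so $\delta(\mathbb D)\le4\gamma+3/m$. Finally, $\gamma\ge(\ln m)/m\ge3/m$, so $\delta(\mathbb D)\le5\gamma$. ∎

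#### 2.2 The scf

*Proof of Theorem 2.* Take $\mathbb D$ and $c$ from Lemma 2. By (c), $\mathbb D$ is minimally rich.

Say that $a$ and $b$ are *linked* if one member of the domain ranks $a$ first and $b$ second, and another ranks $b$ first and $a$ second. Aswal et al. (2003) prove that a domain is dictatorial if the alternatives can be listed so that the first two are linked and each later one is linked to at least two earlier ones. By (c), all pairs are linked, so $\mathbb D$ is dictatorial.

For $P\in\mathbb D^n$, write $c(P)=(c(P_1),\dots,c(P_n))$ and
$$T(P)=\{a\in A: r(c(P_i),a)\le t+1\text{ for all }i\in N\}.$$
If $T(P)\ne\emptyset$, let $f(P)$ be the best member of $T(P)$ according to $P_1$. Otherwise, let $f(P)$ be a Borda winner at $c(P)$, with ties broken by a fixed order.

*Unanimity.* If all voters rank $a$ first, then $a\in T(P)$ by (a). Hence $f(P)=a$.

*Incentives.* By (b), a misreport within distance $k$ changes neither $c(P)$ nor $T(P)$. It can affect the outcome only if $T(P)\ne\emptyset$ and it is made by voter 1. In that case she already obtains her best member of $T(P)$ by reporting truthfully.

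*Loss.* If $T(P)\ne\emptyset$, then by (a) every voter gives $f(P)$ a rank of at most $2t+1$. Every average rank is at least $1$, so the loss at $P$ is at most $2t$. If $T(P)=\emptyset$, then (a) gives, for every $b\in A$,
$$\bar r(P,f(P))\le\bar r(c(P),f(P))+t\le\bar r(c(P),b)+t\le\bar r(P,b)+2t.$$
Hence $L(f)\le2t\le\ell$. ∎

### 3. The Proof of Theorem 3

*Proof.* Applying local strategy-proofness in both directions gives the following standard fact.

**Fact 1.** *Suppose one voter moves $y$ from immediately below $x$ to immediately above $x$, and both reports lie in $\mathbb D$. Then the outcome either stays the same or changes from $x$ to $y$.*

A *hexagon* is the set of six preferences obtained from a given one by reordering its top three alternatives. The hexagons partition $\mathbb P$. Let $\mathbb H$ be the union of the hexagons contained in $\mathbb D$. Each excluded preference lies in one hexagon, so $|\mathbb H|\ge(1-6\delta)m!>0$. Fix a hexagon $H\subseteq\mathbb D$, with top three alternatives $a,b,c$.

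**Claim 3.** *There is a voter $i$ such that $f(P)=r_1(P_i)$ for all $P\in H^n$. This does not require $\mathbb D$ to be connected.*

*Proof.* Every profile in $H^n$ can be reached from a unanimous profile in $H^n$ by swaps among $a,b,c$. By Fact 1, $f(H^n)\subseteq\{a,b,c\}$. The restriction of $f$ to $H^n$ is thus a unanimous and locally strategy-proof scf on the unrestricted domain over three alternatives. On an unrestricted domain, local strategy-proofness implies strategy-proofness (Carroll (2012), Sato (2013)). The Gibbard–Satterthwaite Theorem now gives the claim. ∎

**Claim 4.** *For this voter, $f(P_i,P_{-i})=r_1(P_i)$ for all $P_i\in H$ and all $P_{-i}\in\mathbb D^{n-1}$.*

*Proof.* Call $P_{-i}$ *good* if the equality holds for all $P_i\in H$. By Claim 3, a good $P_{-i}$ exists. Since $\mathbb D$ is connected, it suffices to show that goodness is preserved when one of the other voters makes an adjacent swap within $\mathbb D$.

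Suppose this swap moves $y$ above $x$ and produces $P'_{-i}$. Write $g(R)=f(R,P'_{-i})$ for $R\in H$. By Fact 1, $g(R)=r_1(R)$ if $r_1(R)\ne x$, and $g(R)\in\{x,y\}$ if $r_1(R)=x$. If $x\notin\{a,b,c\}$, we are done.

Otherwise, name the three alternatives so that $x=a$ and $b\ne y$, and denote members of $H$ by their top three. We have $g(bac)=b$, so $g(abc)\in\{a,b\}$ by Fact 1. Also $g(abc)\in\{a,y\}$. Hence $g(abc)=a$, and Fact 1 then gives $g(acb)=a$. Thus $P'_{-i}$ is good. ∎

The voter $i$ is the same for all hexagons contained in $\mathbb D$. Otherwise two different voters could report members of their respective hexagons with different tops, and Claim 4 would prescribe two outcomes at one profile. This proves the first assertion.

Now let $\delta<1/7$. For $R\in\mathbb P$, let $\hat R$ be obtained by moving the top alternative of $R$ to the bottom. This map is a bijection of $\mathbb P$, and $|\mathbb H|\ge(1-6\delta)m!>\delta\,m!$. So some $R\in\mathbb H$ has $\hat R\in\mathbb D$.

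Let voter $i$ report $R$ and all others report $\hat R$. The outcome is $r_1(R)$, whose average rank is $(1+(n-1)m)/n$. The second alternative of $R$ has average rank $(n+1)/n$. The difference is $((n-1)(m-1)-1)/n$, which proves the second assertion. ∎
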